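\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{wbox}{colback=white}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Mechanism}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{\Large\bf The Best Approximate Core of a Multiple Partners Matching Game:\\
Tight Bounds in the Capacity Ratio under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiple partners matching game, every player has a capacity, two players may be matched repeatedly, and a coalition is worth its maximum weight $b$-matching.
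Xiao, Lu and Fang \cite{XLF21} showed that the worth of such a game can always be shared so that every coalition receives at least $\frac23$ of its value.
We study the largest factor $\alpha^*$ that can be guaranteed in a \emph{given} game.
Let $\rho$ be the ratio of the largest capacity to the smallest.
We give a mechanism that attains the factor $(1-\eps)\alpha^*$ in time $2^{O(\rho/\eps)}$ times a polynomial in the input length.
It rests on a structural theorem: for arbitrary edge weights, every coalition can be divided into groups of $O(\rho/\eps)$ players that retain a $1-\eps$ fraction of its value.
Assuming Gap-ETH, the exponent $\rho/\eps$ is optimal up to a constant factor, both for every fixed integer $\rho\ge7$ and for every sufficiently small fixed $\eps$.
We also show that games with unrestricted capacities admit no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$, and that core non-emptiness is co-NP-hard for capacities at most $7$.

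\medskip
\noindent\textbf{JEL Classification:} C71, C78, C63.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that firms earn money through bilateral deals, that each firm can handle only so many deals, and that two firms may deal with each other several times.
If the firms coordinate to maximize their total revenue, they need a way of sharing it that gives no group much reason to leave.
Multiple partners matching games describe this situation.

Let $G=(V,E)$ be a graph on $n$ vertices with positive integral capacities $b_v$ and non-negative rational edge weights $w_e$.
A \emph{$b$-matching} is a vector $\bx\in\mathbb{Z}_{\ge0}^E$ whose entries on the edges at each vertex $v$ sum to at most $b_v$.
Its weight is $w(\bx)=\sum_e w_ex_e$.
In particular, an edge may be used more than once.
The \emph{multiple partners matching game} $\Gamma_G=(N,\gamma)$ has player set $N=V$, and $\gamma(S)$ is the largest weight of a $b$-matching of $G[S]$.
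We write $a(S)=\sum_{i\in S}a_i$, and use the same notation for other vectors.
For $0<\alpha\le1$, the \emph{$\alpha$-approximate core} consists of the allocations $\ba\in\mathbb{R}^N_{\ge0}$ with
\begin{enumerate}
\item[\textendash] $a(N)\le\gamma(N)$,
\item[\textendash] $a(S)\ge\alpha\cdot\gamma(S)$ for all $S\subseteq N$.
\end{enumerate}
For $\alpha=1$ this is the \emph{core}.
The \emph{best factor} $\alpha^*=\alpha^*(G)$ is the largest $\alpha$ for which such an allocation exists.

Xiao, Lu and Fang \cite{XLF21} set out two goals: to find the best factor, and to design a mechanism that attains it.
Extending a result of Vazirani \cite{Vazi22}, they met both goals in the worst case over all games, where the answer is $\frac23$.
A particular game may allow much more than their mechanism delivers.
On a unit weight triangle with capacities $2,2,1$, the allocation $(1,1,0)$ is in the core, while their mechanism pays the first two players only $\frac56$ of their joint value.
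The reason is that it starts from the LP-relaxation of the $b$-matching problem, and no coalitions of this game can realize the fractional optimum.
We ask how closely, and how fast, the best factor of each individual game can be approached.

\subsection{Our contributions}

The answer is governed by the \emph{capacity ratio} $\rho=b_{\max}/b_{\min}$, where $b_{\max}$ and $b_{\min}$ are the largest and smallest capacities.
Let $\enc{G}$ be the binary encoding length of the game.

We give a deterministic mechanism that computes an allocation in the $(1-\eps)\alpha^*$-approximate core in time $2^{O(\rho/\eps)}\poly(\enc{G})$ (Theorem~\ref{thm:scheme}).
The graph and the weights are arbitrary.
For $\rho=O(\log n)$ this is a polynomial-time approximation scheme (PTAS).
In that range it finds a $(1-\eps)$-approximate core allocation in polynomial time whenever the core is non-empty.
The main step is to show that every coalition can be split into groups of at most $300\rho/\eps$ players while losing at most an $\eps$ fraction of its value (Theorem~\ref{thm:small}).
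This group size is optimal up to a constant factor (Example~\ref{ex:tight}).

We then prove a matching lower bound (Theorem~\ref{thm:lower}).
Assuming the Gap Exponential Time Hypothesis (Gap-ETH), the exponent must be of order $\rho/\eps$.
This holds for every fixed integer $\rho\ge7$ and for every sufficiently small fixed $\eps$.
Under the same hypothesis, logarithmic growth of $\rho$ is the threshold for the existence of a PTAS (Corollary~\ref{cor:threshold}).
The reduction also has two consequences that do not need Gap-ETH.
For some constant $\eps_0>0$, it is NP-hard to distinguish games with a non-empty core from games with $\alpha^*\le1-\eps_0$, even if only one player has capacity above $7$.
If all capacities are at most $7$, deciding core non-emptiness is co-NP-hard.

\subsection{Related work}

Matching games go back to Shapley and Shubik \cite{SS71}; see \cite{BBJPY23} for a survey.
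Faigle and Kern \cite{FK93} studied multiplicative relaxations of the core.
For $b\equiv1$ the best factor is computable in polynomial time, and so is the nucleon, which refines it \cite{FKFH98}.
The reciprocal of the best factor is the relative cost of stability \cite{BEM18}.

Much of the work on larger capacities concerns \emph{simple} $b$-matchings, which use every edge at most once.
In that model, core membership is tractable for $b\le2$ \cite{BKPW18,SV24}, while membership and non-emptiness are co-NP-hard for $b\le3$ \cite{BKPW18,BKPP19}.
Aziz and Cs\'aji \cite{AC26} deduced that computing the nucleon exactly is NP-hard there.
For the model with repeated edges studied here, Gangam, Taherijam and Vazirani \cite{GTV25} proved that core membership is co-NP-complete.
Their reduction is from the knapsack problem and produces bipartite games, whose cores are never empty.
For this model, we are not aware of an earlier approximation scheme for $\alpha^*$ or an earlier hardness result for core non-emptiness.

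Several of our tools are borrowed.
The connection between approximate cores and the effectiveness of small groups is a theme of Wooders \cite{Wood94}.
Recursive use of balanced separators comes from Lipton and Tarjan \cite{LT80}.
Here the separator may carry much of the weight, so we have to repair the $b$-matching after cutting it.
Our separation routine uses color-coding \cite{AYZ95,NSS95}.
The reduction uses the encoding of satisfiability by paths with forbidden pairs \cite{GMO76}.
It also uses payments that make a player useful only when fully employed, as in \cite{GTV25}, and the extra edge device of \cite{AC26}.

\section{Preliminaries}

\subsection{An LP for the best factor}

We assume throughout that $\gamma(N)>0$ and $0<\eps<1$.
Let
\begin{equation}\label{eq:full}
\tau=\min\{a(N):\ \ba\ge0,\ a(S)\ge\gamma(S)\text{ for all }S\subseteq N\}.
\end{equation}
An allocation $\ba$ is in the $\alpha$-approximate core exactly when $\ba/\alpha$ is feasible to LP~\eqref{eq:full} and has value at most $\gamma(N)/\alpha$.
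Hence
\begin{equation}\label{eq:alpha}
\alpha^*=\gamma(N)/\tau .
\end{equation}
The value $\gamma(N)$ is computable in polynomial time \cite{Anst87}, so the difficulty lies in $\tau$.
When all capacities are large, the following result will be enough.

\begin{lemma}[Xiao, Lu and Fang \cite{XLF21}]\label{lem:xlf}
An allocation in the $(1-\frac{1}{3b_{\min}})$-approximate core can be computed in polynomial time.
\end{lemma}

\subsection{Supports of maximum $b$-matchings}

We often view a $b$-matching $\bx$ of $G[S]$ as a multigraph on $S$ with $x_e$ copies of each edge $e$.
These copies are called \emph{deals}.
A vertex $v$ is \emph{saturated} if it is in $b_v$ deals.
The \emph{support} of $\bx$ is the graph with vertex set $S$ and edge set $\{e:x_e>0\}$.

\begin{lemma}\label{lem:support}
Every $G[S]$ has a maximum $b$-matching whose support has treewidth at most two and has at most one unsaturated vertex in each component.
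\end{lemma}
\begin{proof}
Choose a maximum $b$-matching $\bx$ that is a vertex of the convex hull of all $b$-matchings of $G[S]$.
Suppose that its support contains an even cycle, or a path between two distinct unsaturated vertices.
Let $\boldsymbol\xi$ alternate between $1$ and $-1$ along this cycle or path and vanish elsewhere.
Then $\bx+\boldsymbol\xi$ and $\bx-\boldsymbol\xi$ are both $b$-matchings, a contradiction.
In a graph without even cycles every block is a vertex, an edge or a cycle, so the treewidth is at most two.
\end{proof}

A \emph{series-parallel graph} has two terminals and is built from single edges by series and parallel compositions.
We use two standard facts about a graph of treewidth at most two; see \cite{Bodl98} and \cite[Chapter~7]{CFK15}.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} For any non-negative vertex weights, one can delete at most three vertices so that every remaining component has at most half of the total weight.
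\item\label{T2} If the graph has at least two vertices, it is a spanning subgraph of a series-parallel graph.
\end{enumerate}

\section{A mechanism for nearly optimal allocations}

Our mechanism solves LP~\eqref{eq:full} with the constraints of small coalitions only.
We first show that these constraints imply all the others up to a factor $1-\eps$.
Next we show how to find a violated one.
Finally we scale the solution to the budget $\gamma(N)$.
In this section $B$ stands for $b_{\max}$.

\subsection{Splitting a large coalition}

Call $S$ \emph{decomposable} if it has a partition into at least two non-empty sets whose values sum to $\gamma(S)$.
To split an indecomposable coalition, we remove $O(B)$ deals from a maximum $b$-matching.
These deals may be very valuable.
We choose them so that they lie on disjoint paths that end in cheap deals, and we exchange deals along these paths.
Optimality then bounds the loss by the weight of the cheap ends.

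\begin{lemma}\label{lem:split}
Let $S$ be indecomposable with $b(S)\ge84B$.
Then $S$ has a partition $\mathcal U$ such that $b(U)\le\frac{11}{12}b(S)$ for all $U\in\mathcal U$ and
\[
\sum_{U\in\mathcal U}\gamma(U)\ge\Big(1-\frac{25B}{b(S)}\Big)\gamma(S).
\]
\end{lemma}
\begin{proof}
Let $X$ be the multigraph of a maximum $b$-matching of $G[S]$ given by Lemma~\ref{lem:support}, and let $M$ be its number of deals.
Since $S$ is indecomposable, $X$ is connected.
So at most one vertex is unsaturated, and
\begin{equation}\label{eq:M}
2M\ge b(S)-B\ge\tfrac{83}{84}\,b(S).
\end{equation}
Call a deal \emph{cheap} if its weight is at most $2\gamma(S)/M$.
The set $T$ of cheap deals satisfies $|T|\ge M/2\ge2$.
Let $\mathcal L$ be the line graph of $X$: its nodes are the deals, and two deals are adjacent if they share an end.

\emph{Step 1: separating the cheap deals.}
Weight each vertex by the number of cheap deals at it.
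By \ref{T1}, there is a set $Y$ of at most three vertices such that each component of $X-Y$ contains at most $|T|/2$ cheap deals.
Let $Z_0$ be the set of deals with an end in $Y$, so that $|Z_0|\le3B$.
Divide $T$ into classes: the cheap deals of each component of $X-Y$ form one class, and each cheap deal in $Z_0$ forms a class by itself.
Every class has size at most $|T|/2$.
Hence the classes can be grouped into two sets $T_1,T_2$ with
\[
|T_1|,\,|T_2|\ge|T|/3\ge M/6 .
\]
Indeed, let $T_1$ be a class of size at least $|T|/3$ if there is one, and otherwise add classes to $T_1$ until its size first reaches $|T|/3$.
A path of $\mathcal L$ that avoids $Z_0$ stays in one component of $X-Y$.
Thus $Z_0$ meets every $T_1$--$T_2$ path of $\mathcal L$.

Let $Z$ be a smallest set of deals meeting all such paths, so that $|Z|\le3B$.
By Menger's theorem, $\mathcal L$ contains $|Z|$ node-disjoint $T_1$--$T_2$ paths.
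After taking shortcuts, we may assume that each is an induced path of $\mathcal L$.
Each of them contains exactly one deal of $Z$, and together they cover $Z$.

\emph{Step 2: exchanging along the paths.}
Let $P=e_1e_2\dots e_l$ be one of these paths.
Then $l\ge2$, the deals $e_1$ and $e_l$ are cheap, and non-consecutive deals of $P$ share no end.
Split $P$ by the parity of the index into sets $P_0$ and $P_1$, where $P_0$ contains the deal of $Z$.
For $k\in\{0,1\}$, define \emph{exchange $k$} as follows:
\[
\text{remove the deals in }P_k\text{, and add a copy of each deal in }P_{1-k}\setminus\{e_1,e_l\}.
\]
The added deals are pairwise disjoint.
If a copy of $e_i$ is added, then $e_{i-1}$ and $e_{i+1}$ are removed.
These two deals are disjoint and both meet $e_i$, so they cover both ends of $e_i$.
Therefore neither exchange increases the degree of any vertex.

Let $g_k$ be the change in weight caused by exchange $k$.
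Every inner deal of $P$ is removed in one exchange and copied in the other, so $g_0+g_1=-w_{e_1}-w_{e_l}$.
Since $X$ is maximum, $g_1\le0$.
It follows that
\[
g_0\ge-w_{e_1}-w_{e_l}\ge-4\gamma(S)/M .
\]
The paths share no deals, so we can perform exchange $0$ on all of them.
By \eqref{eq:M}, the result is a $b$-matching $X'$ of weight at least
\[
\Big(1-\frac{12B}{M}\Big)\gamma(S)\ge\Big(1-\frac{25B}{b(S)}\Big)\gamma(S).
\]

\emph{Step 3: forming the partition.}
Let $\mathcal U$ consist of the vertex sets of the components of $X-Z$.
Every deal of $X'$ is a deal of $X-Z$ or a copy of one.
Hence $\sum_{U\in\mathcal U}\gamma(U)$ is at least the weight of $X'$.

Fix $U\in\mathcal U$.
As $Z$ meets all $T_1$--$T_2$ paths, there is an $i\in\{1,2\}$ such that the component on $U$ contains no deal of $T_i\setminus Z$.
These deals have both ends outside $U$, and so
\[
b(S\setminus U)\ge2\Big(\frac M6-3B\Big)\ge\frac{b(S)-B}{6}-6B\ge\frac{b(S)}6-7B\ge\frac{b(S)}{12}.\qedhere
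\]
\end{proof}

When we split repeatedly, the relative losses form a geometric series.

\begin{theorem}\label{thm:small}
Every coalition $S$ has a partition $\mathcal U$ with $\sum_{U\in\mathcal U}\gamma(U)\ge(1-\eps)\gamma(S)$ in which every part satisfies $b(U)\le300\,b_{\max}/\eps$.
In particular, every part has at most $300\rho/\eps$ players.
\end{theorem}
\begin{proof}
Let $L=300B/\eps$.
Define $f(t)=0$ for $t\le L$ and $f(t)=\eps-275B/t$ for $t>L$.
This function is non-decreasing and at most $\eps$.
We show by induction on $|S|$ that $S$ has a partition into sets of total capacity at most $L$ each, whose values sum to at least $(1-f(b(S)))\gamma(S)$.

Put $t=b(S)$.
If $t\le L$, no splitting is needed.
If $S$ is decomposable, apply induction to the parts and use that $f$ is non-decreasing.
Otherwise apply Lemma~\ref{lem:split}.
Each resulting part $U$ has $f(b(U))\le\eps-300B/t$.
For $b(U)\le L$ this holds because $t>L$, and for $b(U)>L$ it holds because $b(U)\le\frac{11}{12}t$.
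Applying induction to all parts gives total value at least
\[
\Big(1-\eps+\frac{300B}{t}\Big)\Big(1-\frac{25B}{t}\Big)\gamma(S)\ge(1-f(t))\,\gamma(S).\qedhere
\]
\end{proof}

The order $\rho/\eps$ cannot be improved, even for trees with unit weights.

\begin{example}\label{ex:tight}
Take a center of capacity $B\ge2$ and attach $B$ paths, each with $t$ further vertices.
The last vertex of each path has capacity $1$, the others have capacity $2$, and all weights are $1$.
Then $\rho=B$, and using every edge once saturates all vertices, so $\gamma(N)=Bt$.
Consider a partition into parts of fewer than $Bt/2$ players, with a $b$-matching inside each part.
More than $B/2$ of the last vertices are not connected to the center by deals.
Each of them lies in its own component, which has odd total capacity and hence an unsaturated vertex.
The total weight is therefore less than $Bt-B/4$.
So for $\eps=\frac1{4t}$, retaining a $1-\eps$ fraction of $\gamma(N)$ requires a part with at least $\rho/(8\eps)$ players.
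\end{example}

\subsection{Finding a small blocking coalition}

Listing all coalitions of at most $K$ players takes time $n^{O(K)}$.
Lemma~\ref{lem:support} allows us to use color-coding instead.

\begin{lemma}\label{lem:oracle}
Given a rational vector $\ba$ and an integer $2\le K\le n$, one can find a coalition maximizing $\gamma(S)-a(S)$ subject to $2\le|S|\le K$ in time $2^{O(K)}\poly(\enc G,\enc{\ba},B)$.
\end{lemma}
\begin{proof}
Join all non-adjacent pairs by edges of weight zero, which does not change $\gamma$.
By \cite{NSS95}, one can construct in time $2^{O(K)}n\log n$ a family of colorings $c:V\to\{1,\dots,K\}$ such that every set of at most $K$ vertices is colored injectively by some member.
Fix a coloring $c$ in this family.

Let $u,v$ have different colors, let $0\le i\le b_u$ and $0\le j\le b_v$, and let $C$ be a set of colors containing neither $c(u)$ nor $c(v)$.
Define $\Phi(u,v,i,j,C)$ as the maximum of $w(\bx)-a(R)$ over all pairs $(R,\bx)$ such that
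\begin{enumerate}
\item[\textendash] $c$ maps the vertex set $R$ bijectively onto $C$;
\item[\textendash] $\bx$ is a $b$-matching on $R\cup\{u,v\}$ with at most $i$ deals at $u$ and at most $j$ deals at $v$;
\item[\textendash] the support of $\bx$ lies in a series-parallel graph on $R\cup\{u,v\}$ with terminals $u,v$.
\end{enumerate}
If there is no such pair, the value is $-\infty$.
We have $\Phi(u,v,i,j,\emptyset)=w_{uv}\min\{i,j\}$.
For $C\ne\emptyset$, we claim that $\Phi(u,v,i,j,C)$ is the largest of the numbers
\begin{gather}
\Phi(u,v,i',j',C_1)+\Phi(u,v,i-i',j-j',C_2),\label{eq:par}\\
q\,w_{uv}+\Phi(u,t,i-q,k,C_1)+\Phi(t,v,b_t-k,j-q,C_2)-a_t.\label{eq:ser}
\end{gather}
In \eqref{eq:par}, $C$ is the disjoint union of non-empty sets $C_1,C_2$, and $0\le i'\le i$, $0\le j'\le j$.
In \eqref{eq:ser}, $t$ is a vertex, $C$ is the disjoint union of $\{c(t)\}$ and possibly empty sets $C_1,C_2$, and $0\le q\le\min\{i,j\}$, $0\le k\le b_t$.

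Disjoint color sets force disjoint vertex sets, so every finite number of these forms is attained by an admissible pair.
Conversely, take a series-parallel graph with an inner vertex and delete the edges joining its terminals.
What remains is either a parallel composition of two graphs that both have inner vertices, or a series composition at some vertex $t$.
These cases are covered by \eqref{eq:par} and \eqref{eq:ser}, which proves the claim.
The table can thus be filled with $3^K\poly(n,B)$ arithmetic operations.

Now maximize $\Phi(u,v,b_u,b_v,C)-a_u-a_v$ over all colorings in the family and all $u,v,C$.
Each finite candidate is at most $\gamma(S)-a(S)$ for its coalition $S=R\cup\{u,v\}$, which has at most $K$ players.
By Lemma~\ref{lem:support} and \ref{T2}, for every $S$ with $2\le|S|\le K$ some candidate is at least $\gamma(S)-a(S)$.
Tracing back the best candidate gives the required coalition.
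\end{proof}

\subsection{Constructing allocations from small coalitions}

For $2\le K\le n$, consider the following relaxation of LP~\eqref{eq:full}:
\begin{equation}\label{eq:small}
\tau_K=\min\{a(N):\ \ba\ge0,\ a(S)\ge\gamma(S)\text{ for all }S\subseteq N\text{ with }|S|\le K\}.
\end{equation}
Some edge has positive weight, so $0<\tau_K\le\tau$.

\begin{wbox}
\begin{alg}\label{alg:main}
{\bf (Small Coalition Mechanism)}
\begin{enumerate}
\item If $b_{\min}\ge\frac1{3\eps}$, output the allocation of Lemma~\ref{lem:xlf} together with $\alpha=1-\eps$, and stop.
\item Set $K=\min\{n,\lfloor300\rho/\eps\rfloor\}$ and compute an optimal solution $\hat{\ba}$ to LP~\eqref{eq:small}.
\item Output $\ba=\dfrac{\gamma(N)}{\tau_K}\,\hat{\ba}$ together with $\alpha=(1-\eps)\dfrac{\gamma(N)}{\tau_K}$.
\end{enumerate}
\end{alg}
\end{wbox}

\begin{theorem}\label{thm:scheme}
Mechanism~\ref{alg:main} runs in time $2^{O(\rho/\eps)}\poly(\enc G)$.
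It returns a number $\alpha$ with $(1-\eps)\alpha^*\le\alpha\le\alpha^*$ and an allocation in the $\alpha$-approximate core of $\Gamma_G$.
\end{theorem}
\begin{proof}
If the mechanism stops in Step~1, the claims follow from Lemma~\ref{lem:xlf} and $\alpha^*\le1$.
Suppose that it does not.
For any coalition $S$, the partition $\mathcal U$ of Theorem~\ref{thm:small} has parts of size at most $K$, so
\[
\hat a(S)=\sum_{U\in\mathcal U}\hat a(U)\ge\sum_{U\in\mathcal U}\gamma(U)\ge(1-\eps)\gamma(S).
\]
Hence $a(S)\ge\alpha\gamma(S)$, and clearly $a(N)=\gamma(N)$.
Moreover $\hat{\ba}/(1-\eps)$ is feasible to LP~\eqref{eq:full}, which gives $(1-\eps)\tau\le\tau_K\le\tau$.
The bounds on $\alpha$ now follow from \eqref{eq:alpha}.

Every inequality of LP~\eqref{eq:small} has encoding length polynomial in $\enc G$.
The ellipsoid method \cite{GLS88} therefore solves it with polynomially many steps and separation queries, each of polynomial length.
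We answer a query by checking non-negativity and then applying Lemma~\ref{lem:oracle}.
Since the mechanism passed Step~1, we have $B=\rho\,b_{\min}<\rho/(3\eps)$.
So the polynomial dependence on $B$ is absorbed by the factor $2^{O(\rho/\eps)}$.
\end{proof}

\section{A matching lower bound}

Hardness of testing one allocation says little about $\alpha^*$, because another allocation may be stable.
We first build a gadget for a player who helps deviating coalitions for a prescribed fee but adds nothing to the budget of the others.
We then use such players to encode a formula in a game of linear size.
The capacity of a single player controls the resulting gap in $\alpha^*$.

\subsection{Simulating outsiders}

Let $G_0=(I\cup O,E_0)$ be a graph with capacities and weights, and let $\gamma_0$ be the characteristic function of its game.
The vertices are divided into \emph{insiders} $I$ and \emph{outsiders} $O$.
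Each outsider $o$ has capacity $3$ and a \emph{fee} $p_o\ge0$.
Let $W$ be an upper bound on the edge weights.

We obtain $G$ from $G_0$ by doing the following for every outsider $o$.
Raise the capacity of $o$ to $7$.
Add a vertex $u_o$ of capacity $4$ and four \emph{helpers} of capacity $1$.
Join $u_o$ to each of these helpers by an edge of weight $3W$.
Join $o$ to $u_o$ and to each of these helpers by an edge of weight
\[
A_o=4W+p_o/3 .
\]
Let $H_o$ consist of $o$, $u_o$ and the four helpers.
Note that $7A_o-12W=4A_o+p_o$.

\begin{lemma}\label{lem:outsider}
The game $\Gamma_G$ has worth $\gamma(N)=\gamma_0(I)+\sum_{o\in O}7A_o$.
Moreover, the following hold.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Suppose that some $\ba^0\in\mathbb R^I_{\ge0}$ satisfies $a^0(I)=\gamma_0(I)$ and $a^0(S\cap I)+p(S\cap O)\ge\gamma_0(S)$ for all $S\subseteq I\cup O$.
Then the core of $\Gamma_G$ is non-empty.
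\item Suppose that some $S\subseteq I\cup O$ satisfies $\gamma_0(S)-p(S\cap O)\ge\gamma_0(I)+g$.
Then $\tau\ge\gamma(N)+g/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, in any $b$-matching of $G$,
\begin{equation}\label{eq:gadget}
\text{the deals with an end in $H_o$ have total weight at most }7A_o .
\end{equation}
Let $i\le7$ be the number of deals at $o$ inside $H_o$.
There are at most $7-i$ deals at $o$ on edges of $E_0$.
The other five vertices of $H_o$ have total capacity $8$, so there are at most $\lfloor(8-i)/2\rfloor\le7-i$ deals among them.
The total weight is at most $iA_o+(7-i)(W+3W)\le7A_o$, as claimed.
Matching $o$ four times with $u_o$ and once with each of any three helpers attains $7A_o$ inside $H_o$.
The formula for $\gamma(N)$ follows.

(i) Extend $\ba^0$ to an allocation $\ba$ that pays $4A_o+p_o$ to $o$, pays $12W$ to $u_o$, and pays nothing to helpers.
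Then $a(H_o)=7A_o$ and $a(N)=\gamma(N)$.
Let $\bx$ be a $b$-matching of $G[S]$.
We simplify the pair $(S,\bx)$ without decreasing $w(\bx)-a(S)$.

If $u_o\in S$, delete $S\cap H_o$ and all its deals.
When $o\in S$, this saves $7A_o$ in payments and loses at most $7A_o$ in weight by \eqref{eq:gadget}.
When $o\notin S$, it saves $12W$ and loses at most $12W$.
So we may assume that $S$ contains no vertex $u_o$.

Next, for every outsider $o\in S$, add its helpers to $S$ at no cost and match all four with $o$.
Whenever a new deal would overload $o$, drop one of its deals on $E_0$, which has weight at most $W\le A_o$.
Now every outsider has at most three deals on $E_0$, so these deals form a $b$-matching of $G_0[S_0]$, where $S_0=S\cap(I\cup O)$.
Therefore
\[
w(\bx)-a(S)\le\gamma_0(S_0)-a^0(S_0\cap I)-p(S_0\cap O)\le0 .
\]

(ii) Let $\ba$ be feasible to LP~\eqref{eq:full}.
The surpluses $\sigma_I=a(I)-\gamma_0(I)$ and $\sigma_o=a(H_o)-7A_o$ are non-negative, and they sum to $a(N)-\gamma(N)$.
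Removing any one helper from $H_o$ leaves a coalition of value $7A_o$, so each helper is paid at most $\sigma_o$.
Removing $o$ leaves a coalition of value $12W$, so $a_o\le4A_o+p_o+\sigma_o$.
Let $S'$ consist of $S$ and the helpers of the outsiders in $S$.
Then
\[
\gamma_0(S)+\sum_{o\in S\cap O}4A_o\le\gamma(S')\le a(S')\le\gamma_0(I)+\sigma_I+\sum_{o\in S\cap O}(4A_o+p_o+5\sigma_o).
\]
Thus $g\le\sigma_I+5\sum_{o\in O}\sigma_o\le5(a(N)-\gamma(N))$.
\end{proof}

\subsection{Encoding a formula}

We reduce from the following problem, \textsc{Gap-3SAT}, which depends on constants $0<\eta<1$ and $\Delta$.
The input is a 3-CNF formula $\varphi$ with $m$ clauses in which each variable occurs at most $\Delta$ times.
One must distinguish satisfiable formulas from \emph{$\eta$-far} formulas, in which every assignment violates at least $\eta m$ clauses.
For suitable constants this is NP-hard \cite{ALMSS98,PY91}.

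We use Gap-ETH \cite{Dinu16,MR17} in the following form: for suitable constants $\eta,\Delta$ and some $\beta>0$, \textsc{Gap-3SAT} has no algorithm with running time $O(2^{\beta m})$.
The usual statement concerns formulas with linearly many clauses.
The reduction of \cite{PY91} bounds the number of occurrences with only a linear increase in size.
We fix $\eta$ and $\Delta$ that serve for both NP-hardness and, where it is assumed, Gap-ETH.

We also need expanders; see \cite[Lemma~2.1]{Dinu07}.
There are an integer $d\ge1$ and a constant $h>0$ such that, for every $D\ge1$, one can construct in polynomial time a loopless multigraph $J$ on $\{1,\dots,D\}$ with degrees $d_i\le d$ and
\begin{equation}\label{eq:expander}
|\partial Q|\ge h\min\{|Q|,D-|Q|\}\qquad\text{for all }Q\subseteq\{1,\dots,D\}.
\end{equation}
Here $\partial Q$ is the set of edges with exactly one end in $Q$.
Fix $\omega=2(d+1)$ and a rational number $\theta$ with $0<\theta\le\min\{1,h\eta/2\}$.

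Let $\varphi$ and an integer $B$ with $7\le B\le m$ be given.
Put $D=\max\{1,\lfloor B/d\rfloor\}$, and let $F$ be the edge set of the expander $J$ on $D$ vertices.
Then $B/(2d)\le D\le B$ and $|F|\le B$.
Divide the clauses into $D$ non-empty groups of at most $2m/D$ clauses each.
The graph $G_0$ has the following vertices.
\begin{center}
\begin{tabular}{llcc}
vertex & type & capacity & fee\\\hline
hub $s$ & insider & $B$ & \\
sinks $z_1,\dots,z_D$ & insider & $1$ & \\
tokens & insider & $1$ & \\
clients $r_f$ for $f\in F$ & insider & $3$ & \\
rivals $r'_f$ for $f\in F$ & outsider & $3$ & $2\omega$\\
links & outsider & $3$ & $3\omega$
\end{tabular}
\end{center}

\emph{Chains.}
For each group $i$ we build a chain from $s$ to $z_i$ whose inner vertices are new links.
Suppose the group has $t$ clauses.
The chain begins with a path from $s$ to a link $y_{i,0}$, with one inner vertex $v_{i,f}$ for each edge $f\in F$ at $i$.
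It continues through links $y_{i,1},\dots,y_{i,t}$ as follows.
For every literal occurrence $\lambda$ in the $k$-th clause of the group there is a path from $y_{i,k-1}$ to $y_{i,k}$.
This path has one inner vertex $v_{\lambda,\mu}$ for each occurrence $\mu$ of the opposite literal in $\varphi$.
Paths with the same ends and no inner vertex are merged into one edge.
Finally, $y_{i,t}$ is joined to $z_i$.
The edge of the chain at $s$ has weight $d_i+\theta$, which is at most $\omega/2$.
All other edges of the chain have weight $\omega$.

\emph{Tokens.}
Every link is joined to exactly one token by an edge of weight $2\omega$.
The links $v_{\lambda,\mu}$ and $v_{\mu,\lambda}$ have the same token.
No other two links share a token.

\emph{Clients.}
For each edge $f\in F$ with ends $i$ and $j$, the client $r_f$ is joined by edges of weight $2\omega$ to its rival $r'_f$ and to the tokens of $v_{i,f}$ and $v_{j,f}$.
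It is also joined to the hub by an edge of weight $2$.

\medskip
The graph $G_0$ has $O(m)$ vertices and edges.
Every edge between insiders has a client as one end.
In $G_0[I]$, each client does best by using its two tokens and one deal with the hub, and all clients can do so together.
Hence
\begin{equation}\label{eq:insiders}
\gamma_0(I)=(4\omega+2)|F| .
\end{equation}
The hub can give up clients in order to use paths through the chains.
By expansion, this pays off only if it uses almost all chains at once, and that requires an almost satisfying assignment.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then some $S\subseteq I\cup O$ has $\gamma_0(S)-p(S\cap O)\ge\gamma_0(I)+\theta D$.
\end{lemma}
\begin{proof}
Fix a satisfying assignment and select a true occurrence in every clause.
This determines an $s$--$z_i$ path in each chain $i$.
Use every edge of these paths once, and match every link on them with its token.
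No token is used twice, because no two selected occurrences are opposite.
The hub has $D\le B$ deals.
Finally, match every client three times with its rival, and let $S$ be the set of all vertices used.

If the path in chain $i$ has $k$ links, then together with its tokens it earns $d_i+\theta+3\omega k$, and its fees are $3\omega k$.
A client and its rival earn $6\omega$, and their fee is $2\omega$.
The net total is $\sum_i(d_i+\theta)+4\omega|F|$, which equals $\gamma_0(I)+\theta D$ by \eqref{eq:insiders}.
\end{proof}

\begin{lemma}\label{lem:no}
Let $\ba^0$ pay $2|F|$ to the hub, $4\omega$ to each client, and nothing to the other insiders.
If $\varphi$ is $\eta$-far, then $\ba^0$ satisfies the hypothesis of Lemma~\ref{lem:outsider}\emph{(i)}.
\end{lemma}
\begin{proof}
By \eqref{eq:insiders}, $a^0(I)=\gamma_0(I)$.
Choose a set $S$ and a $b$-matching $\bx$ of $G_0[S]$ that maximize the \emph{excess} $w(\bx)-a^0(S\cap I)-p(S\cap O)$, with $|S|$ as small as possible.
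We must show that the excess is at most zero.
Minimality has three consequences.
\begin{enumerate}
\item[\textendash] $S$ contains no rival.
A rival without its client has no deals and could be deleted.
If both are present, their deals weigh at most $6\omega$, which is their joint cost, so both could be deleted.
\item[\textendash] Every client in $S$ is matched with both of its tokens.
Otherwise its deals weigh at most $2\omega+4\le4\omega$, and it could be deleted.
\item[\textendash] Every link in $S$ is matched with its token.
Otherwise its deals weigh at most $3\omega$, and it could be deleted.
\end{enumerate}
So each client in $S$ contributes at most $2$ to the excess.
After accounting for its token, each link in $S$ has a remaining cost of $\omega$ and at most two further deals.

Fix a chain $i$.
Consider the multigraph formed by its links in $S$ and the deals between them.
Let a component have $k$ links, $k'$ deals between links, $q$ deals with the hub and $z\in\{0,1\}$ deals with the sink.
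Then $k'\ge k-1$ and $2k'+q+z\le2k$, and the component contributes
\[
(k'+z-k)\,\omega+q\,(d_i+\theta)
\]
to the excess.
If $z=0$, this is at most $(k'-k+q/2)\omega\le0$.
If $z=1$, then $k'=k-1$ and $q\le1$, and the contribution is $q(d_i+\theta)$.
At most one component has $z=1$.
Call the chain \emph{complete} if its deals contain an $s$--$z_i$ path.
We have shown that a complete chain contributes at most $d_i+\theta$, and that any other chain contributes at most zero.

If $s\notin S$, no chain or client makes a positive contribution, and we are done.
Suppose $s\in S$, and let $Q$ be the set of complete chains.
Their paths select one occurrence in every clause of their groups.
Two opposite occurrences $\lambda,\mu$ cannot both be selected, since $v_{\lambda,\mu}$ and $v_{\mu,\lambda}$ would both be matched with their common token.
Hence some assignment satisfies all clauses in the groups of $Q$.
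As $\varphi$ is $\eta$-far, $(D-|Q|)\cdot2m/D\ge\eta m$.
This gives $\min\{|Q|,D-|Q|\}\ge\eta|Q|/2$, and so $|\partial Q|\ge\theta|Q|$ by \eqref{eq:expander}.

If $f\in F$ has an end $i\in Q$, then $v_{i,f}$ is matched with a token of $r_f$, so $r_f\notin S$.
The number of such edges is $\frac12\big(\sum_{i\in Q}d_i+|\partial Q|\big)$.
Adding the contributions of chains and clients and subtracting the payment to the hub, the excess is at most
\[
\sum_{i\in Q}(d_i+\theta)+\Big(2|F|-\sum_{i\in Q}d_i-|\partial Q|\Big)-2|F|=\theta|Q|-|\partial Q|\le0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:reduction}
There is a constant $0<\eps_0<\frac17$ with the following property.
Given a \textsc{Gap-3SAT} formula $\varphi$ with $m$ clauses and an integer $7\le B\le m$, one can construct in polynomial time a game with $O(m)$ players such that
\begin{enumerate}[label=\emph{(\roman*)}]
\item one player has capacity $B$, all others have capacity at most $7$, and $b_{\min}=1$;
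\item the weights belong to a fixed finite set;
\item $\alpha^*=1$ if $\varphi$ is $\eta$-far, and $\alpha^*\le1-7\eps_0B/m$ if $\varphi$ is satisfiable.
\end{enumerate}
\end{theorem}
\begin{proof}
Construct $G$ from $G_0$ as in Lemma~\ref{lem:outsider}, with $W=2\omega$.
Parts (i) and (ii) are immediate, and $\gamma(N)\le Cm$ for a constant $C\ge1$.
If $\varphi$ is $\eta$-far, the core is non-empty by Lemmas~\ref{lem:outsider} and~\ref{lem:no}.
If $\varphi$ is satisfiable, Lemmas~\ref{lem:outsider} and~\ref{lem:yes} give $\tau\ge\gamma(N)+\theta D/5$.
Since $B/(2d)\le D\le m$, equation \eqref{eq:alpha} yields
\[
1-\alpha^*\ge\frac{\theta D/5}{Cm+\theta D/5}\ge\frac{\theta}{10d(C+1)}\cdot\frac Bm .
\]
Take $\eps_0=\theta/(70d(C+1))$.
\end{proof}

\subsection{Deriving the running time bounds}

We consider two tasks with accuracy $\eps$.
\emph{Testing} asks to distinguish $\alpha^*=1$ from $\alpha^*\le1-\eps$.
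\emph{Allocating} asks only for an allocation in the $(1-\eps)\alpha^*$-approximate core, with no estimate of $\alpha^*$.
Mechanism~\ref{alg:main}, run with $\eps/2$, solves both.
To obtain lower bounds for allocating, we use an approximate version of a device of Aziz and Cs\'aji \cite{AC26}.

\begin{lemma}\label{lem:edge}
Let $G'$ consist of $G$ and two new players of capacity $1$, joined only to each other by an edge of weight $\gamma(N)$.
Let $\ba$ be in the $(1-\eps)\alpha^*(G')$-approximate core of $\Gamma_{G'}$.
If $\alpha^*(G)=1$, the new players receive at least $(1-\eps)\gamma(N)$ in total.
If $\alpha^*(G)\le1-7\eps$, they receive less.
\end{lemma}
\begin{proof}
Let $\gamma$, $\tau$ and $\alpha^*$ refer to $G$.
The worth and the optimum of LP~\eqref{eq:full} are additive over disjoint unions, so
\[
\alpha':=\alpha^*(G')=\frac{2\gamma(N)}{\tau+\gamma(N)}=\frac{2\alpha^*}{1+\alpha^*}.
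\]
The first claim follows.
In the second case $\alpha'\le1-\frac72\eps$, and the old players receive at least $(1-\eps)\alpha'\tau$.
The new players therefore receive at most
\[
2\gamma(N)-(1-\eps)\alpha'\tau=\alpha'\gamma(N)+\eps\alpha'\tau\le\big(1-\tfrac72\eps+2\eps\big)\gamma(N)<(1-\eps)\gamma(N).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
The following hold for both testing and allocating.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time algorithm for $\eps=\eps_0$, even if all players but one have capacity at most $7$.
\item Unless $\mathrm P=\mathrm{NP}$, there is no algorithm with running time $\poly(\enc G,1/\eps)$ for games with $b_{\max}\le7$.
Deciding core non-emptiness is co-NP-hard for these games.
\item Assuming Gap-ETH, there is a constant $\kappa>0$ such that no algorithm has running time $2^{\kappa\rho/\eps}\poly(\enc G)$.
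This remains true if $\rho$ is fixed to any integer at least $7$, and also if $\eps$ is fixed to any rational number in $(0,\eps_0]$.
\end{enumerate}
\end{theorem}
\begin{proof}
The games of Theorem~\ref{thm:reduction} have $\rho=B$, and the extra edge of Lemma~\ref{lem:edge} does not change this.
By these two results, an algorithm for either task with accuracy $\eps\le\eps_0B/m$ solves \textsc{Gap-3SAT}.
Formulas with a bounded number of clauses can be solved directly, so we may assume that $m$ is large.

For (i), take $B=m$.
For (ii), take $B=7$ and $\eps=7\eps_0/m$, and note that the core is empty for satisfiable formulas and non-empty for $\eta$-far formulas.

For (iii), put $\kappa=\beta\eps_0/4$.
If $\rho$ is fixed, take $B=\rho$ and $\eps=\eps_0B/m$.
If $\eps$ is fixed, take $B=\lceil\eps m/\eps_0\rceil$, which lies between $7$ and $m$ for large $m$.
In both cases $\rho/\eps\le2m/\eps_0$.
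The supposed algorithm would solve \textsc{Gap-3SAT} in time $2^{\beta m/2}\poly(m)$, contrary to Gap-ETH.
\end{proof}

\begin{corollary}\label{cor:threshold}
For every constant $C$, testing and allocating admit a PTAS on games with $\rho\le C\log n$.
Assuming Gap-ETH, if $g(n)/\log n\to\infty$, then neither admits a PTAS on games with $b_{\max}\le g(n)$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:scheme}.
For the second, suppose that one of the tasks can be solved for $\eps=\eps_0$ in time $O(\enc G^k)$, where $k\ge1$.
Take the game used for Theorem~\ref{thm:lower}(i), which has $b_{\max}=m$.
Add isolated players of capacity $1$ until there are $n=\lceil2^{\beta m/(2k)}\rceil$ players.
For large $m$ we have $g(n)\ge m$, and the padded game has encoding length $n\poly(m)$.
This solves \textsc{Gap-3SAT} in time $2^{\beta m/2}\poly(m)$, a contradiction.
\end{proof}

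\section{Concluding remarks}

Theorem~\ref{thm:small} also gives an approximate membership test.
For a proposed allocation $\ba\ge0$, Lemma~\ref{lem:oracle} either finds a coalition that is paid less than its value, or certifies that every coalition is paid at least $1-\eps$ times its value.
This takes time $2^{O(\rho/\eps)}\poly(\enc G,\enc{\ba},b_{\max})$.

Repeated deals are essential for Theorem~\ref{thm:small}.
If each edge may be used only once, then on a cubic expander with $b\equiv3$ and unit weights, every partition into parts of at most $n/2$ players loses a constant fraction of the worth.
Our mechanism therefore does not extend to simple $b$-matching games.

Two questions remain for the model with repeated deals.
We do not know whether the capacity bound $7$ in Theorem~\ref{thm:lower} can be lowered to $3$.
For unrestricted capacities, the fraction of $\alpha^*$ attainable in polynomial time is at least $\frac23$ by \cite{XLF21}, and at most $1-\eps_0$ unless $\mathrm P=\mathrm{NP}$.
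We have not determined its exact value.

\end{document}
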